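\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\id}{\mathrm d}
\newcommand{\vc}{\mathbf}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\R}{\mathcal R}
\newcommand{\Null}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\tu}{\widetilde{\mathbf u}}
\newcommand{\hu}{\hat{\mathbf u}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{Testing with the Error: A Short Proof of the Convergence
Criterion for Data Assimilated Sparse DEIM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse discrete empirical interpolation method (S-DEIM) recovers a
state from fewer sensors than modes, and its data assimilated version
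does so along a trajectory of a known differential equation. Farazmand
proved that the latter converges exponentially if the observations are
exact and continuous in time, the sampled basis has full rank, the
attractor lies in the span of the modes, and a projected vector field
has a negative one-sided Lipschitz constant. We give a proof of a few
lines, based on Galerkin orthogonality, which needs no prior error
analysis of S-DEIM. The proof uses the one-sided Lipschitz inequality
only for directions in the span of the modes that vanish at the sensors.
This matters, because the unrestricted constant is never negative,
whereas the restricted one can be. The same observation gives a short
proof of the S-DEIM error identity.
\end{abstract}

\section{Introduction}\label{sec:intro}
In many applications a high-dimensional state must be inferred from a
handful of its entries. The discrete empirical interpolation method
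(DEIM)~\cite{CS,DG} does this by fitting a combination of $m$ given modes
to $n$ sensor readings. If $n<m$, the readings leave at least $m-n$
coefficients undetermined. Farazmand's Sparse DEIM (S-DEIM)~\cite{F}
collects this freedom in a \emph{kernel vector}. His data assimilated
variant (DAS-DEIM) evolves the kernel vector using the governing
equations.

The main convergence result of~\cite{F} is its Theorem~4, which gives
conditions for the DAS-DEIM error to decay exponentially. Its proof comes
at the end of a chain of results. Two orthogonal decompositions
(Lemma~3 and Corollary~1 there) lead to an error identity (Theorem~1).
The identity shows that states in the span of the modes are reconstructed
exactly by an optimal kernel vector (Corollary~2). The resulting formula
for the true state is differentiated and compared with the formula for
the estimate, which produces a differential equation for the error.
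An energy estimate ends the proof.

We reach the energy estimate directly. The defect of the estimate in the
governing equation is orthogonal to every combination of modes that
vanishes at the sensors, and \emph{the error is such a combination}.
We may therefore use the error as a test vector. Throughout, the
observations are exact and the sampled basis has full rank.
The results are the following.
\begin{enumerate}
\item Convergence: For a trajectory in the span of the modes, we bound
the DAS-DEIM error under a one-sided Lipschitz inequality restricted to
these combinations (Theorem~\ref{thm:conv}). This contains Theorem~4
of~\cite{F}, with the same rate and prefactor (Corollary~\ref{cor:source}).
\item The hypothesis: The condition $\rho_g<0$ of~\cite{F}, read as
stated, fails whenever there is at least one sensor. The restricted
inequality is necessary and sufficient for the bound with prefactor one
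to hold from all initial data (Proposition~\ref{prop:hyp}). It holds with
a negative constant for Lorenz63 observed in its first coordinate.
\item Error identity: We also reprove the main error estimate
of~\cite{F}, for arbitrary states and kernel vectors
(Theorem~\ref{thm:error}). Neither of our two theorems uses the other.
\end{enumerate}

\subsection{Related work}\label{sec:related}
DEIM is due to Chaturantabut and Sorensen~\cite{CS}, and sensor selection
by pivoted QR factorization to Drma\v c and Gugercin~\cite{DG}. The
geometry of the DEIM projection is studied in~\cite{DS}. S-DEIM, the
kernel ODE and the two statements reproved here belong to
Farazmand~\cite{F}, as does the use of a one-sided Lipschitz bound and
Gr\"onwall's inequality in the final step. His proofs are the only ones
that we know. Our quotations and statement numbers refer to the 2024
preprint. We have not been able to compare it with other versions, or
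with the sequel~\cite{F2}.

The tools used below are classical. Orthogonality of the defect to the
admissible variations is the Galerkin, or Dirac--Frenkel, condition; see
Lubich~\cite{Lubich} for its use in error analysis. Driving a copy of a
system with observed coordinates goes back to Pecora and
Carroll~\cite{PC}. Synchronization of the Lorenz equations in this manner
is well known~\cite{HV,CO,BTWW}, and we claim no novelty for the Lyapunov
functions in section~\ref{sec:example}.

Conditions imposed only along the level sets of the output are familiar
in observer theory~\cite{SP}. DAS-DEIM can be viewed as a contracting
reduced-order observer, in the spirit of Lohmiller and Slotine~\cite{LS}
and Yi, Wang and Manchester~\cite{YWM}. The latter authors exhibit an
observer solution that reproduces the true state and then contract
towards it. The proof in~\cite{F} follows a similar pattern, with the
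optimal kernel vector as that solution. Our argument does not need to
construct it, and it invokes no theorem from these works.

\subsection{Outline}
Section~\ref{sec:prelim} fixes the notation and contains all the matrix
algebra that we need. Section~\ref{sec:sdeim} proves the error identity.
Section~\ref{sec:das}, which can be read directly after
section~\ref{sec:prelim}, proves the convergence theorem and examines its
hypothesis. An example follows in section~\ref{sec:example}, and
section~\ref{sec:conc} concludes.

\section{Preliminaries and set-up}\label{sec:prelim}
Let $1\le n<m\le N$. The modes are the orthonormal columns of
$\Phi\in\mathbb R^{N\times m}$. The selection matrix
$S\in\mathbb R^{N\times n}$ consists of $n$ distinct columns of the
identity, and a state $\vc u\in\mathbb R^N$ is observed through
$\vc y=S^\top\vc u$. We write $\R$ and $\Null$ for range and null space.
Norms and inner products are Euclidean. We keep the standing rank
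assumption of~\cite{F}, but allow any choice of sensors that meets it.

\begin{ass}\label{ass:rank}
The matrix $B=S^\top\Phi$ has rank $n$. Its pseudoinverse is therefore
$B^+=B^\top(BB^\top)^{-1}$.
\end{ass}

Let the columns of $Z\in\mathbb R^{m\times(m-n)}$ be an orthonormal basis
of $\Null[B]$, and set $W=\Phi Z$. Then $W^\top W=\mathbb I$. Since
$\Phi\vc c$ vanishes at the sensors exactly when $B\vc c=\vc 0$, the
columns of $W$ are an orthonormal basis of
\begin{equation}\label{eq:K}
\K=\{\vc w\in\R[\Phi]:\ S^\top\vc w=\vc 0\}.
\end{equation}

\begin{defn}[S-DEIM reconstruction~\cite{F}]
The reconstruction of $\vc u$ with kernel vector $\vc z=Z\bxi$, where
$\bxi\in\mathbb R^{m-n}$, is
\begin{equation}\label{eq:sdeim}
\tu=\Phi B^+\vc y+W\bxi\in\R[\Phi].
\end{equation}
\end{defn}

We have $BB^+=\mathbb I$, $BZ=0$ and
$Z^\top B^+=(BZ)^\top(BB^\top)^{-1}=0$. Multiplying~\eqref{eq:sdeim} by
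$S^\top$ and by $W^\top$ thus gives
\begin{equation}\label{eq:two}
S^\top\tu=\vc y,\qquad W^\top\tu=\bxi.
\end{equation}

\section{Sparse DEIM}\label{sec:sdeim}
Let $\mathbb D=\Phi B^+S^\top$ be the DEIM operator. The case
$\bxi=\vc 0$ of~\eqref{eq:two} says that $S^\top\mathbb D=S^\top$ and
$W^\top\mathbb D=0$.

\begin{thm}[Error identity; {\cite[Theorem~1]{F}}]\label{thm:error}
Suppose that Assumption~\ref{ass:rank} holds. For
$\vc u\in\mathbb R^N$, put $\hu=\Phi\Phi^\top\vc u$ and
$\hat{\vc z}=ZZ^\top\Phi^\top\vc u$. For every $\vc z\in\Null[B]$, the
reconstruction~\eqref{eq:sdeim} satisfies
\[
\|\tu-\vc u\|^2=\|\vc u-\hu\|^2+\|\mathbb D(\vc u-\hu)\|^2
+\|\vc z-\hat{\vc z}\|^2 .
\]
\end{thm}
\begin{proof}
Define $\vc v$ by
\[
\tu-\vc u=(\hu-\vc u)+\mathbb D(\vc u-\hu)+\vc v.
\]
Then $\vc v=\tu-\hu-\mathbb D(\vc u-\hu)$ lies in $\R[\Phi]$, and
$S^\top\vc v=\vc y-S^\top\vc u=\vc 0$. Hence $\vc v\in\K$, and
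\[
\|\vc v\|=\|W^\top\vc v\|=\|\bxi-Z^\top\Phi^\top\vc u\|
=\|\vc z-\hat{\vc z}\|.
\]
The first summand is orthogonal to $\R[\Phi]$, which contains the other
two. The second is orthogonal to $\K$ because $W^\top\mathbb D=0$.
Pythagoras' theorem gives the identity.
\end{proof}

In particular, $\hat{\vc z}$ is the unique optimal kernel vector, and it
gives an exact reconstruction when $\vc u\in\R[\Phi]$. We will not use
these facts.

\section{Data assimilation with S-DEIM}\label{sec:das}
Now let $\vc u(t)$, $t\ge0$, solve
\begin{equation}\label{eq:ode}
\dot{\vc u}=\vc f(\vc u),\qquad \vc u(0)=\vc u_0 .
\end{equation}
In~\cite{F} the field $\vc f:\mathbb R^N\to\mathbb R^N$ is Lipschitz; we
require only that it be locally Lipschitz. The DAS-DEIM estimate $\tu(t)$
is given by~\eqref{eq:sdeim}, where $\vc y(t)=S^\top\vc u(t)$ and
$\bxi(t)$ solves the \emph{kernel ODE}
\begin{equation}\label{eq:kernel}
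\dot\bxi=W^\top\vc f(\tu),\qquad \bxi(0)=\bxi_0\in\mathbb R^{m-n}.
\end{equation}
The functions $\vc u$, $\vc y$, $\bxi$ and $\tu$ are all continuously
differentiable.

\subsection{Convergence of DAS-DEIM}
\begin{thm}[Convergence criterion]\label{thm:conv}
Suppose that Assumption~\ref{ass:rank} holds and that
$\vc u(t)\in\R[\Phi]$ for all $t\ge0$. Suppose also that, for some
$\rho\in\mathbb R$,
\begin{equation}\label{eq:hyp}
\langle\vc w,\vc f(\vc u(t)+\vc w)-\vc f(\vc u(t))\rangle
\le\rho\|\vc w\|^2\qquad\text{for all }\vc w\in\K,\ t\ge0 .
\end{equation}
Then, for every solution of the kernel ODE,
\begin{equation}\label{eq:decay}
\|\tu(t)-\vc u(t)\|\le\exp(\rho t)\,\|\tu(0)-\vc u(0)\| .
\end{equation}
In particular, the error decays exponentially if $\rho<0$.
\end{thm}
\begin{proof}
Since $\bxi=W^\top\tu$ by~\eqref{eq:two}, the kernel ODE says that
\begin{equation}\label{eq:galerkin}
\dot{\tu}-\vc f(\tu)\ \perp\ \K .
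\end{equation}
Both $\tu$ and $\vc u$ lie in $\R[\Phi]$ and have sensor readings
$\vc y$, so $\vc e=\tu-\vc u$ lies in $\K$.
Testing~\eqref{eq:galerkin} with $\vc e$ gives
\begin{equation}\label{eq:energy}
\frac12\frac{\id}{\id t}\|\vc e\|^2
=\langle\vc e,\dot{\tu}-\vc f(\vc u)\rangle
=\langle\vc e,\vc f(\tu)-\vc f(\vc u)\rangle .
\end{equation}
By~\eqref{eq:hyp} the right-hand side is at most $\rho\|\vc e\|^2$.
Hence $\exp(-2\rho t)\|\vc e\|^2$ is nonincreasing.
\end{proof}

\begin{rem}\label{rem:global}
The solution $\bxi$ exists for all $t\ge0$. Indeed, on its maximal
interval of existence,
$\|\bxi\|\le\|\tu\|\le\|\vc u\|+\exp(\rho t)\|\vc e(0)\|$, which excludes
blow-up in finite time.
\end{rem}

The statement in~\cite{F} is phrased in terms of the orthogonal
projection $\mathbb P=WW^\top=\Phi ZZ^\top\Phi^\top$ onto $\K$, and of
the one-sided Lipschitz constant of $\vc g=\mathbb P\vc f$,
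\begin{equation}\label{eq:rhog}
\rho_g=\sup_{\vc u,\vc w\in\mathbb R^N,\ \vc w\neq\vc 0}
\frac{\langle\vc w,\mathbb P[\vc f(\vc u+\vc w)-\vc f(\vc u)]\rangle}
{\|\vc w\|^2}.
\end{equation}
Below, $\mathcal A$ denotes the attractor, or more generally any set
whose points have forward trajectories that exist for all time and remain
in it.

\begin{cor}[{\cite[Theorem~4]{F}}]\label{cor:source}
Suppose that Assumption~\ref{ass:rank} holds, that
$\vc u_0\in\mathcal A\subset\R[\Phi]$, and that $\rho_g<\infty$.
Then~\eqref{eq:decay} holds with $\rho=\rho_g$. Thus $\rho_g<0$ implies
that $\|\tu(t)-\vc u(t)\|\to0$ exponentially.
\end{cor}
\begin{proof}
The trajectory stays in $\mathcal A\subset\R[\Phi]$. For $\vc w\in\K$ we
have $\langle\vc w,\mathbb P\,\cdot\,\rangle=\langle\vc w,\cdot\,\rangle$,
so~\eqref{eq:hyp} holds with $\rho=\rho_g$.
\end{proof}

\subsection{The one-sided Lipschitz hypothesis}
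The supremum~\eqref{eq:rhog} includes directions that the error never
takes. The next result shows that these have to be discarded, and that
nothing more can be discarded if~\eqref{eq:decay} is to hold from all
initial data.

\begin{prop}\label{prop:hyp}
Suppose that Assumption~\ref{ass:rank} holds.
\begin{enumerate}
\item For every $\vc f$, $\Phi$ and $S$, we have $\rho_g\ge0$.
\item Let $\mathcal A\subset\R[\Phi]$ and $\rho\in\mathbb R$.
Estimate~\eqref{eq:decay} holds for all $\vc u_0\in\mathcal A$ and all
$\bxi_0\in\mathbb R^{m-n}$ if and only if
\begin{equation}\label{eq:hypA}
\langle\vc w,\vc f(\vc u+\vc w)-\vc f(\vc u)\rangle\le\rho\|\vc w\|^2
\qquad\text{for all }\vc u\in\mathcal A,\ \vc w\in\K .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
1. A column $\vc w$ of $S$ is a unit vector orthogonal to $\K$,
by~\eqref{eq:K}. For this $\vc w$ the quotient in~\eqref{eq:rhog} is zero.

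2. Sufficiency follows from Theorem~\ref{thm:conv}. For necessity, take
$\vc u_0\in\mathcal A$ and $\vc w\in\K$, and choose
$\bxi_0=W^\top(\vc u_0+\vc w)$. Then $\vc e(0)\in\K$ and
$W^\top\vc e(0)=W^\top\vc w$, so $\vc e(0)=\vc w$. By~\eqref{eq:decay},
the right derivative of $\exp(-2\rho t)\|\vc e\|^2$ at $t=0$ is at most
zero. Identity~\eqref{eq:energy}, which was derived
without~\eqref{eq:hyp}, turns this into~\eqref{eq:hypA} at
$\vc u=\vc u_0$.
\end{proof}

\begin{rem}
By part~1, Theorem~4 of~\cite{F} is vacuously true when read literally.
Our proof makes no use of this: Theorem~\ref{thm:conv} is a statement
with content, as the next section shows. The defect in~\cite{F} lies in
the formulation of the hypothesis. The argument given there can also be
run under~\eqref{eq:hyp}, once one notes that the error belongs to $\K$.
\end{rem}

\section{Example: the Lorenz63 system}\label{sec:example}
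Consider
\[
\dot u_1=\sigma(u_2-u_1),\qquad
\dot u_2=u_1(r-u_3)-u_2,\qquad
\dot u_3=u_1u_2-\beta u_3,
\]
with $\sigma=10$, $r=28$ and $\beta=8/3$. All forward trajectories are
bounded~\cite{Lorenz}. As in~\cite{F}, take one sensor and $m=N=3$ modes.
Then $\R[\Phi]=\mathbb R^3$, Assumption~\ref{ass:rank} holds, and $\K$ is
a coordinate plane.

If the sensor reads $u_1$, then $\vc w=(0,w_2,w_3)$ and the terms in
$u_1w_2w_3$ cancel:
\[
\langle\vc w,\vc f(\vc u+\vc w)-\vc f(\vc u)\rangle
=-w_2^2-\beta w_3^2\le-\|\vc w\|^2 .
\]
Theorem~\ref{thm:conv} applies with $\rho=-1$, for every trajectory and
every initial guess.

If the sensor reads $y=u_2$, which is the choice in~\cite{F}, the same
inner product equals $-\sigma w_1^2+yw_1w_3-\beta w_3^2$. This form is not
negative definite when $y^2\ge4\sigma\beta$, so~\eqref{eq:hyp} can fail
for every $\rho<0$. However, \eqref{eq:galerkin} allows any test vector
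in $\K$. Let $|y(t)|\le Y$ for $t\geq0$, fix $0<\gamma<\beta$, and choose
$a>0$ with $4a(\sigma-\gamma)(\beta-\gamma)\ge Y^2$. Testing with
$(ae_1,0,e_3)$ gives
\[
\frac12\frac{\id}{\id t}(ae_1^2+e_3^2)
=-a\sigma e_1^2+ye_1e_3-\beta e_3^2\le-\gamma(ae_1^2+e_3^2).
\]
Since $e_2=0$, we obtain
$\|\vc e(t)\|\le\max\{a,1/a\}^{1/2}\exp(-\gamma t)\|\vc e(0)\|$. The
solution is global as in Remark~\ref{rem:global}. With exact, continuous
observations, DAS-DEIM therefore converges exponentially for this sensor
as well.

\section{Conclusions}\label{sec:conc}
For a trajectory in the span of the modes, the DAS-DEIM error lies in the
subspace $\K$ and the defect is orthogonal to it. Together with a
negative one-sided Lipschitz constant along $\K$, these two facts are all
that exponential convergence requires.

Condition~\eqref{eq:hypA} characterizes the Euclidean estimate with
prefactor one. It is not necessary for convergence itself, as the second
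Lorenz63 sensor shows. Noisy or time-discrete observations, and
trajectories that leave the span of the modes, are not treated here.
The suggestion in~\cite{F} to choose modes and sensors so that $\rho_g<0$
cannot be carried out as stated. Minimizing the best constant
in~\eqref{eq:hypA} is a natural replacement for it.

\end{document}
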